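# A Short Correctness Proof for Local Causal Discovery to a Given Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Wang, Yin and Geng (2010) gave an algorithm that learns the causal network within depth $k$ of a target node. We give a short proof of their theorem: if the distribution is faithful to a directed acyclic graph and all independence tests are correct, then the algorithm finds every edge with an endpoint at distance less than $k$ from the target, and orients it as in the graph of the global Markov equivalence class. The proof examines one undirected component of the output and shows directly that each of its edges can point either way. It does not use the completeness theorem for Meek's rules, on which the original argument rests.

**Keywords:** Causal network, Local structural learning, Markov equivalence, Meek's rules

## 1. Introduction

When only the causes and effects near one variable are of interest, one would like to learn them without learning the whole network. Yin et al. (2008) did this for the edges at a target $T$, and Zhou et al. (2010) extended the method to any depth $k$. Related algorithms use time series (Deng et al., 2013), Markov blankets (Wang et al., 2014) or background knowledge (Zheng et al., 2024). The main difficulty is to justify stopping: an edge left undirected locally must also be undirected globally.

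Zhou et al. argue that the orientation rules of Meek (1995) cannot orient an edge surrounded by directed edges, however much more of the network is learned. To conclude that such an edge is undirected in the equivalence class, one also needs Meek's theorem that the rules are complete. Meek proves it by a minimal counterexample argument, with four cases according to how an arrow was produced, followed by a construction on join trees of chordal graphs. This theorem is a real part of the problem, since for large $k$ the local network is the whole connected network.

In this paper we prove the theorem of Zhou et al., under their assumptions of faithfulness and correct tests, by an argument that is simpler in three ways. First, we never compare the local run with a global run of the rules. We construct the required equivalent networks directly. Second, we need no case analysis of how arrows were produced. Instead we observe that a v-structure slides along undirected edges, so it cannot lie inside an undirected component. Third, a short induction replaces chordal graphs and join trees. The only structural theorem we cite is the Verma–Pearl criterion for Markov equivalence. The saving is therefore measured against the earlier argument together with the completeness theorem it needs.

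Several ingredients are not new. The analysis of the search in Steps 1 and 2 follows Zhou et al. The plan of finding common parents and then reordering a component is Meek's; see also Andersson et al. (1997) and Hauser and Bühlmann (2012). The individual rule checks in Step 3 also occur in the proof of Meek's Lemma 1. Lemma 2 is a classical fact, usually obtained from graph search (Tarjan and Yannakakis, 1984; Wienöbst et al., 2021). Our contribution is the sliding argument and its use on a single component of a partially learned graph.

Section 2 recalls the algorithm, Section 3 states the theorem, and Section 4 concludes. The proof is in the Appendix.

## 2. Learning the local structure to depth $k$

Let $D$ be a directed acyclic graph (DAG) on a finite set $U$ of observed variables. Distances are measured in its skeleton. A *v-structure* is a triple $p\to x\leftarrow q$ with $p$ and $q$ nonadjacent. We use two standard facts. The first is due to Verma and Pearl (1990), and the second is immediate from the definition of d-separation.

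- **(F1)** Two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures.
- **(F2)** If $p$ and $q$ are d-separated by $S$ and have a common neighbor $x$, then $p\to x\leftarrow q$ if and only if $x\notin S$.

Let $D^*$ be the partially directed graph of the equivalence class of $D$. It has the skeleton of $D$, and an edge is directed exactly when all DAGs equivalent to $D$ agree on its direction.

The algorithm calls a subroutine, such as MMPC (Tsamardinos et al., 2006), that returns a set $PCD(x)$. With faithfulness and correct tests, $PCD(x)$ consists of all parents and children of $x$ and possibly some other descendants, and a set d-separating $x$ from $y$ is recorded for each $y\notin PCD(x)\cup\{x\}$. As in Zhou et al., this is the specification of the subroutine.

Meek's rules replace an undirected edge $a-b$ by $a\to b$ in three situations:

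- **(R1)** $c\to a$ for some $c$ not adjacent to $b$.
- **(R2)** $a\to c\to b$ for some $c$.
- **(R3)** $a-c\to b$ and $a-d\to b$ for some nonadjacent $c$ and $d$.

The algorithm maintains a partially directed graph $G$ on a set $V$ of visited nodes, initially empty. We restate it with the repeated operations collected in one procedure.

**Algorithm 1 (Zhou et al., 2010).**

*Visiting a node $x$.* If $x\in V$, do nothing. Otherwise:

1. Find $PCD(x)$ and add $x$ to $V$.
2. Add an undirected edge $x-y$ for each $y\in V$ with $y\in PCD(x)$ and $x\in PCD(y)$.
3. Orient the v-structures within $V$ that contain $x$, using (F2) and the recorded separators.
4. Apply (R1)–(R3) until none applies.

*Part 1.* Visit $T$ and set $L_0=\{T\}$. For $i=1,\dots,k-1$, visit all nodes outside the earlier layers that belong to $PCD(u)$ for some $u\in L_{i-1}$. Let $L_i$ consist of those that are adjacent in $G$ to a node of $L_{i-1}$. Put $L=L_0\cup\dots\cup L_{k-1}$.

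*Part 2.* Keep a queue of entries $(u_0,\dots,u_i;\,v)$, each consisting of a path and a leaf $v$. It initially contains $(u;\,v)$ for all $u\in L_{k-1}$ and $v\in PCD(u)\setminus L$. Until the queue is empty:

1. Remove the first entry $(u_0,\dots,u_i;\,v)$. If its path has a directed edge, discard it and start again.
2. Visit $v$.
3. If $G$ now has the undirected edge $u_i-v$, append $(u_0,\dots,u_i,v;\,w)$ for each $w\in PCD(v)\setminus(L\cup\{u_0,\dots,u_i\})$.

Return $G$.

The *depth $k$ local network* consists of the edges on paths of length at most $k$ from $T$, that is, the edges with an endpoint at distance less than $k$. This is its meaning in Zhou et al., where depth 1 gives the edges at $T$. The next example shows why edges between two nodes at distance exactly $k$ are not included.

**Example.** Let $D$ have the arrows $a\to T$, $b\to T$, $c\to T$ and $a\to b\leftarrow e$, and let $k=1$. Part 2 first visits $a$, $b$ and $c$. The v-structures $a\to T\leftarrow c$ and $b\to T\leftarrow c$ orient the whole local network. All remaining entries are then discarded, so $e$ is never visited. The edge between $a$ and $b$ is found but stays undirected, although it is directed in $D^*$.

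## 3. Correctness of the algorithm

**Theorem 1.** *Let $k\ge1$. Suppose that the distribution is faithful to the DAG $D$ and that all conditional independence tests are correct. Then Algorithm 1 terminates, and its output $G$ has the following properties.*

1. *Every node within distance $k$ of $T$ is in $V$. Two nodes of $V$ are adjacent in $G$ if and only if they are adjacent in $D$, and every arrow of $G$ is an arrow of $D^*$.*
2. *Every edge of the depth $k$ local network occurs in $G$ exactly as in $D^*$: it is undirected in both, or has the same direction in both. The same holds for every edge of $D$ with an endpoint joined to $L$ by an undirected path in $G$.*

This is Theorem 1 of Zhou et al. The last sentence covers the larger set of edges considered in their proof.

The proof, given in the Appendix, uses only two properties of the orientation step: its arrows are valid in every equivalent DAG, and at the end none of (R1)–(R3) applies. It therefore also covers implementations that add other valid rules, such as Meek's fourth rule.

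## 4. Conclusion

Under faithfulness and correct tests, the stopping rule is justified by one undirected component at a time. The component contains no v-structure and all its nodes have the same outside parents, so it can be reordered without affecting the rest of the network. Steps 1, 3 and 4 below, applied with all nodes known, also prove Meek's completeness theorem for the case without background knowledge.

## Appendix

Call an ordering of the nodes of an undirected graph *perfect* if the earlier neighbors of each node form a clique.

**Lemma 2.** *If a graph has a perfect ordering, then for every clique $C$ it has a perfect ordering that begins with the nodes of $C$, in any prescribed order.*

**Proof.** Use induction on the number of nodes; we may assume $C\neq\emptyset$. Let $s$ be the last node of $C$ in the given ordering, and let $N$ be the set of its earlier neighbors. Then $N\cup\{s\}$ is a clique containing $C$. By induction, rearrange the nodes before $s$ into a perfect ordering that begins with $N$. Move $s$ to the position just after $N$; it passes none of its neighbors. Finally, permute the initial clique $N\cup\{s\}$ so that $C$ comes first, as prescribed. Each of the three moves keeps the ordering perfect. ∎

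**Proof of Theorem 1.**

*Step 1. Everything recorded is correct.* Two nodes lie in each other's PCDs exactly when they are adjacent in $D$, because two nodes cannot be descendants of each other. So $G$ always has the skeleton of $D$ on $V$, and each nonadjacent pair in $V$ has a recorded separator. By (F2), each visit orients exactly the newly completed v-structures of $D$, before any rule is applied.

By induction, every arrow of $G$ holds in every DAG equivalent to $D$. For v-structures this is (F1). For a rule giving $a\to b$, the opposite direction would create a v-structure $c\to a\leftarrow b$ in (R1), a cycle in (R2), and a cycle or a v-structure $c\to a\leftarrow d$ in (R3). These v-structures are not in $D$, since they would already have been oriented, so (F1) excludes them.

*Step 2. The search goes far enough.* Part 1 is a breadth-first search, so $L_i$ is the set of nodes at distance $i$ from $T$. Part 2 terminates because each entry is a sequence of distinct nodes and is queued at most once.

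From now on $G$ is the output. Fix a node of $L$, and let $K$ be the set of nodes reachable from it by undirected edges of $G$. We claim that every neighbor $w$ in $D$ of a node $x\in K$ has been visited.

Suppose that $w\notin V$. Take a shortest undirected path $u_0-\dots-u_m=x$ in $G$ with $u_0\in L$, allowing $m=0$, and put $u_{m+1}=w$. The nodes $u_1,\dots,u_{m+1}$ are distinct and lie outside $L$. Hence $u_0\in L_{k-1}$, and $(u_0;\,u_1)$ is in the initial queue. Arrows are never erased, so the edges of our path are undirected whenever they are present. Thus processing $(u_0,\dots,u_i;\,u_{i+1})$ visits $u_{i+1}$ and, if $i<m$, queues $(u_0,\dots,u_{i+1};\,u_{i+2})$. By induction $w$ is visited, a contradiction.

Since the node of $L$ was arbitrary, assertion 1 follows. Moreover, every edge of $D$ with an endpoint in $K$ occurs in $G$. For assertion 2, it remains to show that the undirected ones are undirected in $D^*$.

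*Step 3. Arrows slide along undirected edges.* Suppose that $p\to x-y$ in $G$. Since (R1) does not apply, $p$ is adjacent to $y$. Since (R2) does not apply, this edge is not $y\to p$. Therefore

$$p\to x-y\quad\text{implies}\quad p\to y\ \text{ or }\ p-y. \tag{$*$}$$

This has two consequences.

**(a)** *In $D$, a parent $p\notin K$ of one node of $K$ is a parent of every node of $K$.* The edge from $p$ occurs in $G$ by Step 2. No undirected edge joins $p$ to $K$, so this edge is an arrow into $K$ by Step 1, and $(*)$ carries the arrow to every node of $K$.

**(b)** *No v-structure of $D$ lies inside $K$.* Suppose that $p\to x\leftarrow q$ is one. It is oriented in $G$. Let $x-y$ be an undirected edge, and apply $(*)$ to both $p$ and $q$. If $p-y-q$, then (R3) applies to $y-x$. If $p\to y-q$ or $q\to y-p$, then (R1) applies. Hence $p\to y\leftarrow q$. Repeating this along an undirected path from $x$ to $p$ gives $p\to p$, which is absurd.

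*Step 4. Each undirected edge in $K$ can point either way.* Let $a-b$ be an undirected edge of $G$ in $K$. Order $U$ so that all arrows of $D$ point forward, and let $z$ be the first node of $K$. By (b), this ordering is perfect for the skeleton on $K$. By Lemma 2, $K$ also has a perfect ordering that begins with $a,b$. Remove $K$ from the ordering of $U$ and reinsert it as one block, in this new order, at the position of $z$. Directing all edges of the skeleton forward gives a DAG $D'$ containing $a\to b$.

Let $P$ be the set of nodes outside $K$ that have a child in $K$ in $D$. In the original ordering, $P$ precedes $z$ by (a), while all children of nodes of $K$ follow $z$. So only edges inside $K$ can have changed direction, and nodes outside $K$ keep their parents.

In both $D$ and $D'$, the parents of a node of $K$ consist of $P$ and a clique in $K$. By (a), the nonadjacent pairs among these parents are exactly the nonadjacent pairs in $P$. Thus $D$ and $D'$ have the same v-structures, and they are equivalent by (F1).

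Exchanging $a$ and $b$ gives an equivalent DAG containing $b\to a$. Hence $a-b$ is undirected in $D^*$. ∎
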